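# A Primal Proof of the SoSPD Approximation Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The SoSPD algorithm of Fix, Wang and Zabih [2] is a primal-dual method for higher-order multilabel Markov Random Fields (MRFs). Their main theorem says that, with α-expansion proposals, it approximates any weakly associative MRF within a factor $k f^{\max}/f^{\min}$, where $k$ is the largest clique size. Their proof maintains complementary slackness, bounds the dual variables by induction over the run, and scales them to feasibility. We give a proof that needs none of these steps. The dual variables cancel out of each cut problem, and the bound follows by adding one inequality per label, as in the classical analysis of α-expansion [1]. The proof covers every submodular upper bound that SoSPD allows. As in the convergence analysis of [2], the algorithm runs until a full pass over the labels brings no improvement. A three-vertex example shows that the bound can fail if it stops as soon as unary slackness holds.

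## 1. Higher-order MRFs

A higher-order MRF has a finite vertex set $\mathcal V$, a finite label set $\mathcal L$, and a family $\mathcal C$ of nonempty subsets of $\mathcal V$, called cliques. The energy of a labeling $x\in\mathcal L^{\mathcal V}$ is

$$f(x)=\sum_i f_i(x_i)+\sum_{C\in\mathcal C} f_C(x_C),\qquad f_i,f_C\ge 0. \tag{1}$$

Following [2], the MRF is **weakly associative** if every $f_C$ is zero on constant labelings and positive on all others. Write $f^{\max}$ and $f^{\min}$ for the largest and smallest positive clique costs, and put

$$k=\max_C|C|,\qquad \rho=k\,\frac{f^{\max}}{f^{\min}}.$$

Theorem 9 of [2] states that on such an MRF, SoSPD with α-expansion ends at a labeling $\overline x$ with $f(\overline x)\le\rho f(x^*)$, where $x^*$ is optimal.

### 1.1. Summary of the proof

Each iteration of SoSPD solves a cut problem built from dual variables and from submodular upper bounds on the clique costs. Up to a constant, the cut function does not depend on the dual variables. So at convergence, no expansion move is profitable when its cliques are priced by the upper bounds.

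We test this on the moves that give each label class of $x^*$ its optimal label. A clique inside one class is charged nothing. Any other clique is charged at most $f^{\max}$ per vertex, by submodularity, and already costs $x^*$ at least $f^{\min}$. This gives the ratio $\rho$.

Convergence here means a pass through all the labels that does not lower the energy. This is the stopping condition in Lemma 8 of [2]. The pseudocode of [2] has a test that can stop earlier, and under that test the theorem is false.

Section 2 discusses earlier work. Section 3 states the algorithm and proves the bound, in Lemma 1 and Theorem 2. Section 4 gives the example for the earlier test.

## 2. Related Work

### 2.1. Graph cut methods and approximation bounds

The idea of summing over the label classes of an optimum is due to Boykov, Veksler and Zabih [1], who used it for pairwise metrics. Gould, Amat and Koller [3] extended it to higher-order cliques. Their bound assumes that each move is solved exactly (see also [12]). It therefore does not cover SoSPD, which minimizes an overestimate and may miss an improving move.

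[11] showed that expansion with suitably truncated terms never increases the energy. [8] and [10] applied the summation argument to explicit overestimates, for truncated convex and truncated max-of-convex models respectively. Our inequality (7) is the counterpart of Lemma 2 in [10].

Our proof belongs to this line of work. SoSPD does not fix a formula for its overestimate, and the point we add is that none is needed: submodularity and the bound on singletons control every term of the sum.

### 2.2. Linear programming and duality for MRFs

The analysis in [2] extends the primal-dual framework of Komodakis and Tziritas [7], and is the only proof for SoSPD that we know of. It follows the dual variables through three subroutines. It derives two slackness conditions, an inductive bound on the duals, and feasibility after scaling, and then applies weak duality. We use none of these results. The cancellation that replaces them is the standard fact that dual variables only reparameterize an energy; see [5, 7] for the pairwise setting.

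A dual proof also compares the output with the linear programming (LP) relaxation. Section 3.3 recovers this comparison using the threshold sets of Kleinberg and Tardos [4]. For pairwise Potts models, [9] likewise relates expansion minima to the LP.

### 2.3. Sum-of-submodular flow

A set function $u$ is submodular if $u(A\cup B)+u(A\cap B)\le u(A)+u(B)$. Take capacities $c_{s,i},c_{i,t}\ge0$ and submodular functions $g_C\ge0$ with $g_C(\emptyset)=g_C(C)=0$. The cost of a cut $S\subseteq\mathcal V$ is

$$g(S)=\sum_C g_C(S\cap C)+\sum_{i\in S}c_{i,t}+\sum_{i\notin S}c_{s,i}. \tag{2}$$

A flow consists of numbers $\phi_{s,i}\in[0,c_{s,i}]$, $\phi_{i,t}\in[0,c_{i,t}]$ and $\phi_{C,i}$. They satisfy $\phi_{s,i}-\phi_{i,t}=\sum_{C\ni i}\phi_{C,i}$, and $\sum_{i\in T}\phi_{C,i}\le g_C(T)$ for $T\subseteq C$, with equality at $T=C$. Kolmogorov [6] shows that the maximum flow value $\sum_i\phi_{s,i}$ equals $\min_S g(S)$, and how to compute a maximum flow and a minimum cut. Our proof uses only that the cut returned minimizes $g$.

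## 3. The SoS Primal Dual Algorithm

We recall the algorithm of [2] for α-expansion proposals. It stores a labeling $\overline x$ and dual variables $\lambda_{C,i}(a)$, which define heights

$$h_i(a)=f_i(a)+\sum_{C\ni i}\lambda_{C,i}(a).$$

Initially $\overline x$ is arbitrary, $\lambda_{C,i}(\overline x_i)=f_C(\overline x_C)/|C|$, and the other duals are zero. Let $\overline x[S\leftarrow\alpha]$ denote $\overline x$ with the vertices of $S$ relabeled $\alpha$. The iteration for label $\alpha$ has three steps.

1. **Pre-Edit-Duals** chooses for each clique any submodular function $\widetilde f^\alpha_C$ on the subsets of $C$ such that
$$\widetilde f^\alpha_C(T)\ge f_C(\overline x_C[T\leftarrow\alpha]),\quad\text{with equality for } T=\emptyset \text{ and } T=C, \tag{3a}$$
$$\widetilde f^\alpha_C(\{i\})\le \max_{x_C} f_C(x_C)\quad\text{for } i\in C. \tag{3b}$$
It then shifts the $\lambda_{C,i}(\alpha)$ so that
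$$g_C(T)=\widetilde f^\alpha_C(T)-\sum_{i\in T}\lambda_{C,i}(\alpha)-\sum_{i\in C\setminus T}\lambda_{C,i}(\overline x_i) \tag{4}$$
is normalized as in Section 2.3.

2. **Update-Duals-Primals** lets $c_{i,t}$ and $c_{s,i}$ be the positive and negative parts of $h_i(\alpha)-h_i(\overline x_i)$. It finds a maximum flow $\phi$ and a minimum cut $S$. It takes $S=\emptyset$ when all source arcs are saturated, that is, when $\emptyset$ is a minimum cut. It adds $\phi_{C,i}$ to $\lambda_{C,i}(\alpha)$ and replaces $\overline x$ by $\overline x[S\leftarrow\alpha]$.

3. **Post-Edit-Duals** resets $\lambda_{C,i}(\overline x_i)$ to $f_C(\overline x_C)/|C|$.

A *pass* runs one iteration for each label, in any order.

Vertices already labeled $\alpha$ may be deleted from the network [2, footnote 1]. In that case we view $\widetilde f_C^\alpha$ as a function on all subsets of $C$ that ignores them. It is still submodular and satisfies (3).

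### 3.1. Update-Duals-Primals

**Lemma 1.** *Whatever the values of $\lambda$, every $S\subseteq\mathcal V$ satisfies*

$$g(S)-g(\emptyset)=\sum_{i\in S}\big[f_i(\alpha)-f_i(\overline x_i)\big]+\sum_{C:\,C\cap S\ne\emptyset}\big[\widetilde f^\alpha_C(C\cap S)-f_C(\overline x_C)\big]. \tag{5}$$

*Proof.* Put $\delta_{C,i}=\lambda_{C,i}(\alpha)-\lambda_{C,i}(\overline x_i)$. By (2), each $i\in S$ contributes to the left side

$$c_{i,t}-c_{s,i}=f_i(\alpha)-f_i(\overline x_i)+\sum_{C\ni i}\delta_{C,i}.$$

By (4) and (3a), each clique that meets $S$ contributes

$$g_C(C\cap S)-g_C(\emptyset)=\widetilde f^\alpha_C(C\cap S)-f_C(\overline x_C)-\sum_{i\in C\cap S}\delta_{C,i}.$$

Nothing else contributes, and the $\delta_{C,i}$ cancel. $\square$

### 3.2. Convergence and approximation bound

**Theorem 2.** *Let $f$ be weakly associative. Run SoSPD with α-expansion, from any labeling and with any submodular upper bounds satisfying (3), until a pass does not lower the energy. Then the algorithm halts, and its output satisfies*

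$$f(\overline x)\le\sum_i f_i(x_i^*)+\rho\sum_C f_C(x_C^*)\le\rho f(x^*).$$

*Proof.* If an iteration returns $S\neq\emptyset$, then (3a) and (5) give

$$f(\overline x[S\leftarrow\alpha])-f(\overline x)\le g(S)-g(\emptyset)<0.$$

There are finitely many labelings, so the algorithm halts. In its last pass every cut is empty and $\overline x$ does not change.

Let $\widetilde f_C^\alpha$ be the upper bounds used in that pass. Each is submodular and nonnegative at $\emptyset$, hence subadditive on disjoint sets. So (3) and weak associativity give

$$\widetilde f^\alpha_C(C)=0,\qquad \widetilde f^\alpha_C(T)\le|T|\,f^{\max}\quad\text{for }\emptyset\ne T\subseteq C. \tag{6}$$

Since $\emptyset$ is a minimum cut, (5) is nonnegative. That is, for all $\alpha$ and $S$,

$$\sum_{i\in S}f_i(\overline x_i)+\sum_{C:\,C\cap S\ne\emptyset}f_C(\overline x_C)\;\le\;\sum_{i\in S}f_i(\alpha)+\sum_{C:\,C\cap S\ne\emptyset}\widetilde f^\alpha_C(C\cap S). \tag{7}$$

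Take $S=S_\alpha=\{i:x_i^*=\alpha\}$ and sum over $\alpha$. These sets partition $\mathcal V$, and every clique meets at least one of them, so the left sides total at least $f(\overline x)$. On the right, the unary terms total $\sum_i f_i(x^*_i)$. By (6), the terms of a clique $C$ total $0$ if $x_C^*$ is constant, and otherwise total at most

$$\sum_\alpha|C\cap S_\alpha|\,f^{\max}=|C|\,f^{\max}\le\rho f^{\min}\le\rho f_C(x_C^*).$$

This proves the first inequality. The second holds because $f_i\ge0$ and $\rho\ge1$. $\square$

This completes the proof of the approximation theorem of [2]. The rest of the paper is not needed for it.

### 3.3. Comparison with the linear program

A point $\mu$ of the local marginal polytope consists of distributions $\mu_i$ on $\mathcal L$ and $\mu_C$ on $\mathcal L^C$, where $\mu_C$ has marginal $\mu_i$ at each $i\in C$.

**Proposition 3.** *Under the hypotheses of Theorem 2, every such $\mu$ satisfies*

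$$f(\overline x)\le\sum_i\mathbb E_{\mu_i}f_i+\rho\sum_C\mathbb E_{\mu_C}f_C.$$

*In particular, $f(\overline x)$ is at most $\rho$ times the LP optimum.*

*Proof.* Draw $\theta$ uniformly from $(0,1)$ and let $S_\alpha=\{i:\mu_i(\alpha)>\theta\}$. Sum (7) over these sets and take expectations. Since $\Pr[i\in S_\alpha]=\mu_i(\alpha)$, the left side is at least $f(\overline x)$, and the unary terms on the right give $\sum_i\mathbb E_{\mu_i}f_i$.

Also $\Pr[C\subseteq S_\alpha]=\min_{i\in C}\mu_i(\alpha)\ge\mu_C(\alpha,\dots,\alpha)$. So by (6), clique $C$ contributes at most

$$f^{\max}\sum_\alpha\sum_{i\in C}\Pr[i\in S_\alpha,\ C\not\subseteq S_\alpha]\le|C|\,f^{\max}\Big(1-\sum_\alpha\mu_C(\alpha,\dots,\alpha)\Big)\le\rho\,\mathbb E_{\mu_C}f_C.\qquad\square$$

## 4. An Example on the Stopping Rule

Algorithm 1 of [2], read literally, exits once *unary slackness* holds, meaning $h_i(\overline x_i)=\min_a h_i(a)$ for all $i$. This can happen before a pass without improvement.

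**Proposition 4.** *There is a weakly associative MRF and a run of SoSPD with α-expansion in which unary slackness first holds after one complete pass, at a labeling with $f(\overline x)>\rho f(x^*)$.*

*Proof.* Take vertices $1,2,3$, cliques $\{1,2\}$ and $\{2,3\}$, labels $a,b,c,d$, and these unary costs:

| | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $f_1$ | 100 | 0 | 100 | 100 |
| $f_2$ | 2 | 0 | 1 | 100 |
| $f_3$ | 10 | 100 | 4 | 0 |

Equal labels on a clique cost 0. Unequal labels cost 4, except that $f_{12}(b,a)=f_{23}(b,d)=2$. Thus $\rho=4$ and $f(x^*)\le f(b,b,d)=2$. The clique costs obey the triangle inequality, so every expansion is submodular and we may take equality throughout (3a).

Start from $(b,a,a)$ and propose $a,b,c,d$ in that order. After Pre-Edit-Duals, and again after the flow, the two α-duals of each clique sum to zero. They are therefore determined by the pair $(\lambda_{12,1}(\alpha),\lambda_{23,2}(\alpha))$. The following is a valid run. In each row the flow value equals $g(S)$, which certifies that both are optimal.

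| $\alpha$ | pair after Pre-Edit | pair after flow | flow value | $S$ | new $\overline x$ | energy |
|---|---|---|---|---|---|---|
| $a$ | $(-1,0)$ | $(-1,0)$ | 0 | $\emptyset$ | $(b,a,a)$ | 14 |
| $b$ | $(1,4)$ | $(1,4)$ | 0 | $\emptyset$ | $(b,a,a)$ | 14 |
| $c$ | $(3,4)$ | $(-3,-1)$ | 6 | $\{2,3\}$ | $(b,c,c)$ | 9 |
| $d$ | $(2,4)$ | $(2,-4)$ | 8 | $\emptyset$ | $(b,c,c)$ | 9 |

Before the last iteration $h_3(d)=0<h_3(\overline x_3)$, so unary slackness fails. After it the heights are as follows, with current labels in bold.

| | $a$ | $b$ | $c$ | $d$ |
|---|---|---|---|---|
| $h_1$ | 99 | **2** | 97 | 102 |
| $h_2$ | 3 | 3 | **3** | 94 |
| $h_3$ | 10 | 96 | **4** | 4 |

Unary slackness now holds, but $f(\overline x)=9>8\ge\rho f(x^*)$. $\square$

In the iteration for $c$, Post-Edit-Duals raises $\lambda_{12,1}(b)$ from 1 to 2. This leaves $\lambda_{12,1}(b)+\lambda_{12,2}(b)=1>f_{12}(b,b)=0$, a violated dual constraint that no positive scaling repairs. The proof in [2] therefore also depends on the final pass without improvement.
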